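# On Greedy Cooperative Decision-Making in Gaussian Bandits: When Running Consensus Beats Exact Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents that estimate the means of a Gaussian multiarmed bandit by running consensus and always select the arm with the largest estimate. Let $\Delta$ be the gap between the two best arms, in units of the noise. If all data are pooled exactly, the group abandons the best arm with probability roughly $\exp(-M\Delta^2/2)$. We show that the brief disagreement left by running consensus can change the exponent from $M\Delta^2$ to $M\Delta$, although every observation reaches every agent. For $N$ unknown arms, suppose that the self-weights and the spectral gap of the consensus matrix are bounded below. Then the probability is $\exp(-\Theta(M\Delta))$ for $\Delta\le1$ and large $M$. If all gaps are at most one, the average regret per agent is $O(1+T/M)$. The constants depend on $N$ and on the two lower bounds. For one unknown arm competing with a known arm, no bound on the spectral gap is needed. On every connected graph whose edge weights and self-weights are bounded below, the probability is at most $3\exp(-M\Delta^{1+o(1)})$ as $\Delta\to0$, and no consensus matrix improves the power of $\Delta$.

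## I. Introduction

A group that learns by trial must decide what to try and how to share what it finds. The multiarmed bandit (MAB) problem models the first decision, and running consensus [2] is a simple model of the second. Landgren, Srivastava and Leonard [1] combined the two. In their cooperative UCB algorithm, agents average reward sums and sample counts with their neighbors and add an exploration bonus to the resulting estimates. They asked how the network shapes performance, and whether the global parameters that tune the bonus can be avoided.

In [1] and its successors [3], [4], a fusion center that pools all data is the ideal, and disagreement among agents is an error to be controlled. Message-passing algorithms with stronger individual guarantees also rely on confidence bounds [5]. We remove the bonus altogether and find that disagreement then supplies the exploration.

A single greedy learner abandons the best arm with positive probability [6]. Known remedies include diverse contexts [7], very many arms [8], and selective disclosure of data [9]. Randomized imitation gives horizon-free regret on the complete graph [10]. For UCB agents, additional communication can increase regret [15].

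The closest earlier work concerns myopic agents on a network, introduced by Bala and Goyal [11]. Simulations by Zollman [12], and by Lazer and Friedman [14] in a related model, suggest that sparse networks can be more reliable than complete ones. Rosenstock et al. [13] found this effect to be sensitive to the parameters. In [11]–[13], an agent sees only its neighbors' outcomes, so a sparse network hides evidence permanently. Running consensus hides nothing: each observation approaches the same weight at every agent. We know of no earlier result showing that this makes greedy agents more reliable than exact pooling does.

We say that the group *fails* if it selects the best arm only finitely often. Our contributions are as follows.

First, for $N$ unknown arms and consensus matrices with self-weights and spectral gap bounded below, we determine the failure exponent up to constants: it is $M\Delta$ for $\Delta\le1$ and large $M$ (Theorem 1). The required group size thus falls from order $\Delta^{-2}$ to order $\Delta^{-1}$. Sparsity is not needed, since the complete graph with any fixed positive self-weight qualifies.

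Second, for the same matrices and gaps at most one, we bound the group regret by $O(M+T)$. The worst case under exact pooling is $\Omega(T\sqrt M)$. The greedy rule uses no knowledge of the group size, horizon, noise level or spectral gap.

Third, for one unknown and one known arm, we obtain the exponent $M\Delta^{1+o(1)}$ on every connected graph with weights bounded below, however slowly it mixes (Theorem 2). This is optimal over all consensus matrices, up to the $o(1)$.

Section II sets up the model and treats exact pooling. Section III analyzes the consensus estimates under greedy sampling. Section IV proves the two theorems, Section V gives examples, and Section VI concludes.

## II. Background

### A. The Cooperative MAB Problem

There are $M$ agents and $N\ge2$ arms. In round $t$, agent $k$ selects arm $i^k(t)$ and receives $r_k(t)=m_{i^k(t)}+z_k(t)$, where the $z_k(t)$ are independent standard normal variables. Unit variance is a choice of scale. Arm 1 is the unique best arm. Put $\Delta_i=m_1-m_i$, and label the arms so that $\Delta=\Delta_2=\min_{i\ne1}\Delta_i$.

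Let $\xi_i^k(t)=\mathbb 1(i^k(t)=i)$. Let $n_i(t)$ count the group's selections of arm $i$ through round $t$, and put $\bar n_i=n_i/M$. The group regret and the failure event are
$$R(T)=\sum_i\Delta_i\,\mathbb E[n_i(T)],\qquad \mathrm{Fail}=\{n_1(\infty)<\infty\}.$$

### B. Running Consensus and the Greedy Rule

Let $J=\mathbf 1\mathbf 1^\top/M$. Throughout, $P$ is a symmetric stochastic matrix with nonnegative entries and $\lambda=\|P-J\|<1$. As in [1], the agents start from zero and update
$$\hat{\mathbf n}_i(t)=P\big(\hat{\mathbf n}_i(t-1)+\boldsymbol\xi_i(t)\big),\qquad \hat{\mathbf s}_i(t)=P\big(\hat{\mathbf s}_i(t-1)+\mathbf r(t)\circ\boldsymbol\xi_i(t)\big).$$
In round $i\le N$, every agent selects arm $i$. In each later round $t+1$, agent $k$ selects an arm maximizing $\hat\mu_i^k(t)=\hat s_i^k(t)/\hat n_i^k(t)$, with a common fixed rule for ties. This is cooperative UCB with zero bonus. For $t\ge N$ we have $1\le\hat n_i^k(t)\le t$.

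We also consider the *known-incumbent model*, the Gaussian analogue of the setting in [12]. Here $N=2$, the mean $m_2=0$ is known, and $m_1=\Delta$. All agents select arm 1 in round 1. Agent $k$ selects it in round $t+1$ exactly when $\hat s_1^k(t)>0$.

We use two assumptions, for some $p>0$.

* **(A)** $P_{kk}\ge p$ for all $k$.
* **(B)** Assumption (A) holds, and every nonzero entry of $P$ is at least $p$.

The matrix $P=I-\kappa L/d_{\max}$ of [1], with graph Laplacian $L$ and $0<\kappa<1$, satisfies (A) with $p=1-\kappa$. It satisfies (B) with $p=\min\{1-\kappa,\kappa/d_{\max}\}$.

### C. Probabilistic Tools

List the noise variables of arm $i$ by round and then by agent. They form the beginning of an i.i.d. standard normal sequence $Z_{i,1},Z_{i,2},\dots$, called the tape of arm $i$. The process can be generated from $N$ independent tapes. Let $W_i(n)=\sum_{j\le n}Z_{i,j}$.

Apply the maximal inequality to the martingales $e^{aW_i(n)-a^2n/2}$ and $2^{-n/2}\exp(\sum_{j\le n}Z_{i,j}^2/4)$. For $a,n_0>0$ this gives
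$$\mathbb P\big(\exists n\ge n_0:\ W_i(n)\ge an\big)\le e^{-a^2n_0/2},\qquad \mathbb P\Big(\max_{n\le n_0}W_i(n)\ge a\Big)\le e^{-a^2/(2n_0)},\tag{1}$$
$$\mathbb P\Big(\exists n\ge M:\ \sum_{j\le n}Z_{i,j}^2>4n\Big)\le e^{-M/2}.\tag{2}$$
The bounds (1) also hold for $-W_i$.

We use two further facts [18]. By Harris's inequality, increasing events of independent real variables are positively correlated. By Gaussian concentration, an $L_f$-Lipschitz function $f$ of a standard normal vector satisfies $\mathbb P(f\le\mathbb Ef-a)\le e^{-a^2/(2L_f^2)}$.

We write $\Phi$ for the normal distribution function, $\|\cdot\|$ for the Euclidean norm, and $x^\pm=\max\{\pm x,0\}$. Finally, let $\mathbf e_i=\hat{\mathbf s}_i-m_i\hat{\mathbf n}_i$, with average entry $\bar e_i=W_i(n_i)/M$, and let $g=1/(1-\lambda)$. Unrolling the update gives
$$\mathbf e_i(s)-\bar e_i(s)\mathbf 1=\sum_{u\le s}(P-J)^{s-u+1}\big(\mathbf z(u)\circ\boldsymbol\xi_i(u)\big).\tag{3}$$
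The same formula holds for $\hat{\mathbf n}_i(s)-\bar n_i(s)\mathbf 1$, with $\mathbf z(u)$ replaced by $\mathbf 1$.

### D. Exact Pooling

The choice $P=J$ is the greedy fusion center. To leading order, it has the smallest failure exponent of any consensus matrix.

**Proposition 1** (***Exact pooling***). *For every $P$, $\mathbb P(\mathrm{Fail})\le e^{-M\Delta^2/2}$. For $P=J$, with probability at least $(1-e^{-2})\Phi(-\Delta\sqrt M-2)$, arm 1 is never selected after round 1.*

*Proof.* On Fail, some agent $k$ selects some arm $i\ne1$ infinitely often. By (3), $\hat n_i^k-\bar n_i$ is bounded and
$$|e_i^k-\bar e_i|\le g\sqrt M\max_{j\le n_i}|Z_{i,j}|=o(n_i)$$
almost surely. Hence $\hat\mu_i^k\to m_i$. Also $\hat\mu_1^k\to m_1+W_1(n)/n$, where $n=n_1(\infty)\ge M$. Thus $W_1(n)\le-\Delta n$, and (1) applies.

For $P=J$, suppose that $W_1(M)\le-\Delta M-2\sqrt M$ and that $W_2(n)>-2n/\sqrt M$ for all $n\ge M$. Then $\hat\mu_1^k<\hat\mu_2^k$ forever. These two events are independent, and (1) gives the stated probability. ∎

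In particular, exact pooling has regret $\Omega(T\sqrt M)$ when $\Delta=M^{-1/2}$ and $T\ge2$.

## III. Cooperative Estimation under Greedy Sampling

### A. Estimates of $N$ Unknown Arms

Assume (A). In this subsection, constants $c,C>0$ depend only on $N,p,\lambda$. We use only that $m_i\le m_1$ for all $i$. Neither the uniqueness of the best arm nor its place in the initialization matters.

Let $\mathcal E_0$ be the event that no tape satisfies the event in (2). For $s\ge N$, call a pair $(k,s)$ *unbalanced* if $|\hat n_i^k(s)-\bar n_i(s)|>\bar n_i(s)/2$ for some $i$.

**Lemma 1** (***Size of the disagreement***). *For every arm $i$ and every $\nu\ge1$:*

1. *On $\mathcal E_0$, $\ \sum_{s\ge N:\ \bar n_i(s)\le\nu}\|\mathbf e_i(s)-\bar e_i(s)\mathbf 1\|^2\le4g^2\nu M$.*
2. *$\|\hat{\mathbf n}_i(s)-\bar n_i(s)\mathbf 1\|\le g\sqrt M$ for all $s$. At most $16Ng^2M$ pairs are unbalanced.*
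3. *At most $2\nu M$ pairs $(k,s)$ have $i^k(s+1)=i$ and $\bar n_i(s)\le\nu$.*

*Proof.* By Cauchy–Schwarz, the squared norm of (3) is at most $g\sum_{u\le s}\lambda^{s-u+1}\|\mathbf z(u)\circ\boldsymbol\xi_i(u)\|^2$. Summing over $s$ proves statement 1.

The norm bound in statement 2 is the triangle inequality. The argument for statement 1 also bounds the corresponding sum for $\hat{\mathbf n}_i$ by $g^2\nu M$. So arm $i$ unbalances at most $8g^2M/\nu$ pairs while $\bar n_i\in[\nu,2\nu)$. Sum over $\nu=1,2,4,\dots$ and over $i$.

Statement 3 holds because one round adds at most $M$ selections. ∎

The next lemma shows that a fixed fraction of the agents return to arm 1 unless it is substantially underestimated. For $K\ge1$, call round $s\ge N$ *$K$-level* if
$$\|\mathbf e_1(s)^-\|_1\le KM\bar n_1(s)/s\qquad\text{and}\qquad\sum_i\|\mathbf e_i(s)\|_1\le KM.\tag{4}$$
It is essential that the fraction $q$ below does not depend on $\rho$.

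**Lemma 2** (***Return to the best arm***). *For each $K$ there is $q=q(K,N,p,\lambda)>0$ with the following property. For each $\rho\in(0,1)$ there is $c_\rho=c_\rho(K,N,p,\lambda)>0$ such that, if round $s$ is $K$-level and $\bar n_1(s)\ge\rho s$, then*
$$\mathbb P\big(\bar n_1(s+N)-\bar n_1(s)<q\ \big|\ \text{rounds }1,\dots,s\big)\le Ne^{-c_\rho M}.$$

*Proof.* Let $B_0$ be the set of agents $k$ such that, for all $0\le u<N$,
$$(P^u\mathbf e_1(s)^-)_k\le G\,\bar n_1(s)/s,\qquad\sum_i(P^u|\mathbf e_i(s)|)_k\le G,\qquad(P^u\hat{\mathbf n}_1(s))_k\ge\bar n_1(s)/G.$$
For each $u$, each of the first two conditions fails for at most $KM/G$ agents, by (4). Since $(P^u\hat{\mathbf n}_1)_k\ge1$, the third can fail only if $(P^u\hat{\mathbf n}_1)_k<\bar n_1-(G-1)$. By Lemma 1, this happens for at most $g^2M/(G-1)^2$ agents. Fix $G=G(K,N,\lambda)$ so large that $|B_0|\ge M/2$, and put $H=(1+3G)(G+N)$.

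We construct sets $B_0\supseteq B_1\supseteq\dots\supseteq B_{N-1}$. In round $s+v$, let $\zeta_j=z_j(s+v)$ if agent $j$ selects arm 1, and $\zeta_j=-z_j(s+v)$ otherwise. Given the past, $\boldsymbol\zeta$ is standard normal. For each arm $i$ and $1\le u<N$, define
$$Y_{i,u}^k=\sum_j(P^u)_{kj}\,\xi_i^j(s+v)\,\zeta_j-H\,\xi_i^k(s+v).$$
Let $B_v$ consist of the agents $k\in B_{v-1}$ with $Y_{i,u}^k\ge-\rho$ for all $i,u$.

Each event $\{Y_{i,u}^k\ge0\}$ is increasing in $\boldsymbol\zeta$. It has conditional probability at least $\Phi(-Hp^{-N})$, because $(P^u)_{kk}\ge p^N$. By Harris's inequality, for a given $k$ they all hold with probability at least $\alpha=\Phi(-Hp^{-N})^{N^2}$.

Let $\varphi(y)=\min\{1,(1+y/\rho)^+\}$ and $f=\sum_{k\in B_{v-1}}\min_{i,u}\varphi(Y_{i,u}^k)$. Then $f\le|B_v|$, and the conditional mean of $f$ is at least $\alpha|B_{v-1}|$. Since $P^u$ contracts the $\ell_1$ norm, $f$ is $(N^2\sqrt M/\rho)$-Lipschitz in $\boldsymbol\zeta$. Gaussian concentration gives $|B_v|\ge\alpha|B_{v-1}|/2$, except with probability $\exp(-\alpha^2\rho^2|B_{v-1}|^2/(8N^4M))$. Therefore $|B_{N-1}|\ge qM$ with $q=(\alpha/2)^N$, except with probability $Ne^{-c_\rho M}$.

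Take $k\in B_{N-1}$ and $0\le u<N$. Since $\rho\le\bar n_1(s)/s$,
$$e_1^k(s+u)\ge-(G+N)\bar n_1(s)/s,\qquad\hat n_1^k(s+u)\ge\bar n_1(s)/G.$$
Hence $\hat\mu_1^k(s+u)\ge m_1-G(G+N)/s$. If $k$ selected an arm $i\ne1$ in one of the rounds $s+1,\dots,s+u$, then
$$e_i^k(s+u)\le G+N-H=-3G(G+N).$$
As $\hat n_i^k(s+u)\le2s$, this gives $\hat\mu_i^k(s+u)<\hat\mu_1^k(s+u)$. So $k$ selects no arm $i\neq1$ twice in rounds $s+1,\dots,s+N$, and it must select arm 1 at least once. ∎

**Proposition 2** (***Exploration without a bonus***). *There is $\rho=\rho(N,p,\lambda)>0$ such that, for all means with $m_1=\max_im_i$ and every $t\ge N$,*
$$\mathbb P\big(\bar n_1(s)\ge\rho s\ \text{ for all }N\le s\le t\big)\ge1-Ce^{-cM/t}.$$

*Proof.* We may assume $t\le M$. We will fix $K$ first and then $\rho$. Work on the event that $\mathcal E_0$ holds and that, for all $s\le t$:

* $|\bar e_i(s)|\le\rho$ for all $i$;
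* $\|\mathbf z(s)\|^2\le4M$;
* the exceptional event of Lemma 2 does not occur at $s$.

By (1), (2) and Lemma 2, this event has probability at least $1-Ce^{-cM/t}$. On it, (3) gives $\|\mathbf e_i(s)\|_1\le3gM$. So the second condition in (4) holds if $K\ge3Ng$.

Suppose that $\theta\in[N,t]$ is the first round with $\bar n_1(\theta)<\rho\theta$. Then $\theta>1/\rho$. Put $\Lambda=\ln(1/\rho)$ and $\mathcal I=\{s:\sqrt\rho\,\theta\le s<\theta\}$. We take $\rho$ so small that $\Lambda\ge6$ and $\rho^{-1/2}\ge2N$. Then
$$\Lambda/3\le\sum_{s\in\mathcal I}1/s\le\Lambda,\qquad\bar n_1(s)\ge\rho s\ge\rho^{3/2}\theta\quad(s\in\mathcal I).$$
We claim that, for a constant $C_1$ depending only on $N$ and $\lambda$,
$$\sum_{s\in\mathcal I}\frac{\|\mathbf e_1(s)^+\|_1}{\bar n_1(s)}\le C_1M\Lambda.\tag{5}$$

Let $\mathcal S$ be any set of at most $D\nu M$ pairs $(k,s)$ with $s\in\mathcal I$ and $\bar n_i(s)<2\nu$. Lemma 1 and Cauchy–Schwarz give
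$$\sum_{(k,s)\in\mathcal S}|e_i^k(s)|\le(D+3g\sqrt D)\,\nu M.\tag{6}$$
Split the pairs in (5) into two types, writing $i=i^k(s+1)$. Below, $\nu$ runs over powers of two.

*The pair is unbalanced, or $\bar n_i(s)\le\bar n_1(s)$.* By Lemma 1, at most $20Ng^2\nu M$ such pairs have $\bar n_1(s)\in[\nu,2\nu)$. By (6) for arm 1, they contribute $O(M)$ to (5).

*The pair is balanced and $\bar n_i(s)>\bar n_1(s)$.* The greedy choice and $m_i\le m_1$ imply $e_1^k/\hat n_1^k\le e_i^k/\hat n_i^k$. Hence $(e_1^k)^+/\bar n_1\le3|e_i^k|/\bar n_i$. For each $i$, at most $4\nu M$ such pairs have $\bar n_i(s)\in[\nu,2\nu)$. By (6) for arm $i$, they contribute $O(M)$.

All the counts used for grouping lie in $[\rho^{3/2}\theta,\theta]$, so at most $3\Lambda$ values of $\nu$ occur. This proves (5).

The positive and negative errors nearly balance:
$$\|\mathbf e_1(s)^-\|_1=\|\mathbf e_1(s)^+\|_1-M\bar e_1(s)\le\|\mathbf e_1(s)^+\|_1+M\bar n_1(s)/s\qquad(s\in\mathcal I).$$
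Consequently $\sum_{s\in\mathcal I}\|\mathbf e_1(s)^-\|_1/(M\bar n_1(s))\le(C_1+1)\Lambda$. Fix $K=\max\{3Ng,6(C_1+1)\}$. The sum of $1/s$ over the rounds of $\mathcal I$ that are not $K$-level is then at most $\Lambda/6$. The $K$-level rounds therefore have $\sum1/s\ge\Lambda/6\ge1$, so there are at least $\sqrt\rho\,\theta$ of them.

At least half of these satisfy $s\le\theta-N$. Each round belongs to at most $N$ of the intervals $(s,s+N]$, so Lemma 2 gives $\bar n_1(\theta)\ge q\sqrt\rho\,\theta/(2N)$. Since $q$ does not depend on $\rho$, we can choose $\sqrt\rho\le q/(2N)$. This contradicts $\bar n_1(\theta)<\rho\theta$. ∎

### B. Estimates against a Known Incumbent

Now consider the known-incumbent model under (B). Constants in this subsection depend only on $p$. Write $x_k(t)=\hat s_1^k(t)$ and $n=n_1(\infty)$. On Fail, let $S$ be the sum of all rewards from arm 1. Eventually every $x_k$ is nonpositive, so $S\le0$.

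We show that $S$ is unlikely to be close to zero. The question resembles that of sustained activity in activated random walks [19], though we use no result from that theory. Our argument combines random-walk duality with a Peierls-type count.

Assume $\Delta\le1/e$ and $M\ge1/\Delta$, and put
$$b=\big\lceil(\ln(1/\Delta))^{1/3}\big\rceil\le M.$$
Call agents $k,j$ adjacent if $P_{kj}>0$, so that each agent is adjacent to itself. Let $d$ be the graph distance. A ball of radius $r$ contains at most $p^{-r}$ agents, and a ball of radius $b$ contains at least $b$.

A *point* is a pair $y=(k,t)$, with value $x(y)=x_k(t)$ when $t\ge1$. A *descending path* moves from $(k,t)$ to $(j,t-1)$, with $j$ adjacent to $k$. Two points are *$r$-close* if their agents and their times are both within distance $r$.

Call $(k,t)$ *fresh* if an agent adjacent to $k$ selects arm 1 in round $t$. All points at time 1 are fresh, and we also declare all earlier points fresh. Two facts follow from the update.

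* If $(k,t)$ is not fresh, then $x_j(t-1)\le0$ for all adjacent $j$, and $x_k(t)=\sum_jP_{kj}x_j(t-1)\le0$.
* Every fresh point starts an infinite descending path of fresh points. Indeed, if $j$ selects arm 1 in round $t\ge2$, then $x_j(t-1)>0$, so $(j,t-1)$ is fresh.

Fix an outcome with $n\le M/\Delta$. The number $F$ of fresh points with $t\ge1$ is at most $M/(p\Delta)$. Let $\ell=C_0b^2$, where the integer $C_0\ge5$ is chosen below. Take a time $T$ more than $\ell$ rounds after the last fresh point.

Start one walker from each agent at time $T$. Each walker descends with transition matrix $P$ and stops at its first fresh point. Let $u(y)$ be the expected number of walkers arriving at $y$. Write $u=v+\omega$, where $\omega$ is the part on fresh points. Then $u(\cdot,T)=\mathbf 1$ and $u(\cdot,t-1)=Pv(\cdot,t)$, so $0\le u\le1$.

By the first fact, $x$ is a martingale along each walk, and $x(y)\le0$ whenever $\omega(y)>0$. Hence
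$$\sum_y\omega(y)=M,\qquad\sum_y\omega(y)|x(y)|=|S|.\tag{7}$$
Also, $u$ decreases by at most a factor $p$ at each step of a descending path, up to and including its first fresh point.

The next lemma says that $\omega$ cannot be concentrated on isolated points.

**Lemma 3** (***Clusters of stopping points***). *For a suitable $C_0$, there is a function $0\le\omega'\le\omega$ with $\sum_y\omega'(y)\ge M/2$ and the following property. Whenever $\omega'(y)>0$, there are $b$ distinct fresh points $y'$ that are $3\ell$-close to $y$ and satisfy $\omega(y')\ge(p/4)^{2\ell}\omega'(y)$.*

*Proof.* **Step 1: $v$ is usually locally regular.** Let $\eta(a)=-a\ln a$, and write $v_j=v(j,t)$. The inequality $a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$ gives
$$\sum_k\eta(u(k,t-1))-\sum_k\eta(v_k)\ge\sum_{k,j}P_{kj}\big(\sqrt{v_j}-\sqrt{(Pv)_k}\big)^2.$$
Call $(k,t)$ *steep* if $v_j<v_k/4$ for some adjacent $j$. For such $k$, the terms $(k,k)$ and $(k,j)$ on the right add up to at least $pv_k/8$.

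Sum over $1\le t\le T$. The left side telescopes to $\sum_y\eta(\omega(y))$, which is at most $M\ln(F/M)$ by concavity. Thus
$$\sum_{y\text{ steep}}v(y)\le(8/p)M\ln(F/M).$$
Call $(k,t)$ *regular* if $v(j,t)\ge4^{-4b}v(k,t)$ whenever $d(k,j)\le4b$. Otherwise, follow a shortest path from $k$ to an offending $j$. Its first steep point has $v\ge4^{-4b}v(k,t)$. Hence
$$\sum_{y\text{ not regular}}v(y)\le(4/p)^{4b}(8/p)\,M\big(b^3+\ln(1/p)\big).\tag{8}$$

A walker that stops at $(j,s)$ was earlier at some point $(k,s+\ell)$. Discard it if that point is not regular and $d(k,j)>\ell-5b^2$. A discarded walker stayed at the same agent fewer than $5b^2$ times in these $\ell$ steps. From any starting point, this has probability at most $2^{5b^2}(1-p/2)^\ell$. By (8), a large $C_0$ makes the expected number of discarded walkers at most $M/2$. Let $\omega'$ count the remaining walkers.

Fix $y=(j,s)$ with $\omega'(y)>0$. Since $\sum_k(P^\ell)_{kj}=1$, there is an agent $k$ such that:

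* $w:=v(k,s+\ell)\ge\omega'(y)$;
* a walker can travel from $(k,s+\ell)$ to $y$;
* either $(k,s+\ell)$ is regular or $d(k,j)\le\ell-5b^2$.

Let $\mathcal T$ be the set of fresh points that are $3\ell$-close to $y$ and have $\omega\ge(p/4)^{2\ell}w$. Suppose, for a contradiction, that $|\mathcal T|<b$.

**Step 2: a well-visited ball above $y$.** We find $k^*$ and $t^*\le s+\ell$ with
$$t^*-s\ge d(k^*,j)+3b,\qquad u(k',t^*)\ge4^{-4b}p^{\,s+\ell-t^*}w\quad\text{whenever }d(k',k^*)\le b.\tag{9}$$
If $(k,s+\ell)$ is regular, take $t^*=s+\ell$. Obtain $k^*$ by moving $\min\{3b,d(k,j)\}$ steps from $k$ toward $j$.

Otherwise, split the times $s+\ell,s+\ell-1,\dots,s+\ell-b^2+1$ into $b$ consecutive blocks of length $b$. One block contains no point of $\mathcal T$. Let $(k^*,t^*+b)$ be the point at the top of this block on a walker's route from $(k,s+\ell)$ to $y$. No descending path from it meets a fresh point within the block, since the first such point would belong to $\mathcal T$. This gives the bound on $u$. The other bound in (9) follows from $t^*-s\ge\ell-b^2$ and $d(k^*,j)\le\ell-4b^2$.

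**Step 3: a path avoiding $\mathcal T$.** Choose $k'$ within distance $b$ of $k^*$ such that no point of $\mathcal T$ has agent $k'$. Suppose that a descending path from $(k',t^*)$ meets a fresh point at a time at least $s-b^2$. By (9), its first fresh point lies in $\mathcal T$. We construct such a path that avoids $\mathcal T$.

Consider the first $b^2+1$ points of a descending fresh path from $y$. Every agent $j'$ with $d(j',j)\le b$ satisfies $d(k',j')\le t^*-s-b$.

If the fresh path visits at least $b$ agents, then one of the first $b$, say $j'$, occurs in no point of $\mathcal T$. Wait at $k'$ for $a\in\{0,\dots,b-1\}$ steps, follow a fixed shortest path to $j'$, and wait there for the fresh path. The $b$ traveling segments are pairwise disjoint, so one of these routes avoids $\mathcal T$.

Otherwise, the fresh path visits some agent $j'$ with $d(j',j)\le b$ at $b$ different times. For each of these times, wait at $k'$ and then follow a fixed shortest path so as to reach $j'$ exactly then. Again the traveling segments are disjoint, and one route avoids $\mathcal T$. Both cases give a contradiction. ∎

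**Proposition 3** (***Evidence at abandonment***). *Assume (B), $\Delta\le1/e$ and $M\ge1/\Delta$. For a sufficiently large $C=C(p)$ and $\varepsilon=e^{-Cb^2}$,*
$$\mathbb P\big(n\le M/\Delta,\ S>-\varepsilon M\big)\le e^{-\varepsilon M}.$$

*Proof.* At most $V=(12\ell+1)p^{-6\ell}$ points are $6\ell$-close to a given point. Let $\mathcal T(y)$ be the $b$-point cluster supplied by Lemma 3. On the event in question, (7) gives
$$\sum_y\omega'(y)\max_{y'\in\mathcal T(y)}|x(y')|\le(4/p)^{2\ell}V\varepsilon M.$$
Put $\varepsilon'=4(4/p)^{2\ell}V\varepsilon$, and call a point *small* if $|x|\le\varepsilon'$. For large $C$ we have $\varepsilon'<p$. Since $\omega'\le1$, at least $M/4$ points $y$ have clusters consisting of small points. Choosing greedily, we obtain $Q=\lceil M/(4V)\rceil$ disjoint clusters of this kind.

Enumerate the fresh points with $t\ge1$ by time and then by agent. Encode each cluster by the index of its first point and by the positions of its other $b-1$ points relative to that one. The number of codes for $Q$ clusters is at most
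$$\binom{\lfloor M/(p\Delta)\rfloor}{Q}V^{(b-1)Q}\le\Big(\frac{4eV^b}{p\Delta}\Big)^Q.$$

Fix a code. The fresh points that it marks at time $t$ are known before the rewards of round $t$ are drawn. Let $a_t$ be their number. We can select at least $p^2a_t$ of them whose agents are at mutual distance at least three. Given the past, their values are independent Gaussians with standard deviation at least $p$. So all the marked points at time $t$ are small with conditional probability at most $\beta^{a_t}$, where $\beta=(\varepsilon'/p)^{p^2}$.

It follows that the running product of $\beta^{-a_t}\,\mathbb 1(\text{all marked points at time }t\text{ are small})$ is a nonnegative supermartingale. The code therefore marks $bQ$ distinct small fresh points with probability at most $\beta^{bQ}$.

A union bound gives probability at most $\big(4e(V\beta)^b/(p\Delta)\big)^Q$. We have $1/\Delta\le e^{b^3}$ and $\ln V=O(b^2)$. For large $C$, this bound is at most $e^{-Q}$, and $Q\ge\varepsilon M$. ∎

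## IV. Cooperative Decision-Making

### A. Reliability and Regret with $N$ Unknown Arms

**Theorem 1** (***Greedy running consensus with a spectral gap***). *Assume (A), and put $\delta_i=\min\{\Delta_i,1\}$. There are $c,C>0$, depending only on $N,p,\lambda$, such that the following hold.*

1. *For every $i\ne1$, $\ \mathbb P\big(n_i(\infty)>CM/\delta_i\big)\le Ce^{-cM\delta_i}$.*
2. *For every $T$,*
$$R(T)\le CM\sum_{i\ne1}\big(1+\Delta_i+T\Delta_ie^{-cM\delta_i}\big).$$
*If all gaps are at most one, then $R(T)\le C(M+T)$.*
3. *If $\Delta\le1$ and $M\ge C$, then*
$$c\,e^{-CM\Delta}\le\mathbb P(\mathrm{Fail})\le C\,e^{-cM\Delta}.$$

*The constants can be chosen uniformly over all $\lambda$ below a fixed bound less than one.*

*Proof.* All the estimates remain valid when $\lambda$ is replaced by an upper bound, which gives the last assertion.

Fix $i\ne1$, and write $\delta=\delta_i$ and $t=\lceil N/\delta\rceil$. By Proposition 2, (1) and (2), the following hold together with probability at least $1-Ce^{-cM\delta}$:

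* $\mathcal E_0$;
* $\bar n_1(t)\ge\rho/\delta$;
* $|W_j(n)|\le\delta n/8$ for $j\in\{1,i\}$ and all $n\ge\rho M/\delta$.

Consider the pairs $(k,s)$ with $i^k(s+1)=i$. By Lemma 1, at most $CM/\delta$ of them have $s<t$, have $\bar n_i(s)<1/\delta$, or are unbalanced.

For any other pair, the greedy choice gives $e_i^k/\hat n_i^k-e_1^k/\hat n_1^k\ge\delta$. Thus $|e_j^k|\ge\delta\bar n_j/4$ for some $j\in\{1,i\}$. Since $\bar n_j\ge\rho/\delta$, we have $|\bar e_j|\le\delta\bar n_j/8$, and so
$$|e_j^k(s)-\bar e_j(s)|\ge\delta\bar n_j(s)/8.$$
By Lemma 1, at most $512g^2M/(\delta^2\nu)$ such pairs have $\bar n_j(s)\in[\nu,2\nu)$. Summing over powers of two $\nu>\rho/(2\delta)$ gives $CM/\delta$. This proves statement 1.

Statement 2 follows from $n_i(T)\le MT$ and $\Delta_ie^{-cM\Delta_i}\le1/(cM)$. The upper bound in statement 3 follows because Fail forces $n_i(\infty)=\infty$ for some $i\ne1$.

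For the lower bound, we change measure as in [16]. Let $\Delta'=\max\{\Delta,C_2/M\}$, where $C_2$ is a large constant and $M\ge C_2$. Let $\mathbb P'$ be the law obtained by lowering $m_1$ to $m_2-\Delta'$. The proof of statement 1 allows tied best arms. It therefore gives $\mathbb P'(E)\ge3/4$ for
$$E=\{n_1(\infty)\le CM/\Delta'\}.$$
This event depends only on the first $CM/\Delta'$ rewards of arm 1 and on the other tapes. The relative entropy between the two laws of these variables is at most $2CM\Delta'$. By data processing,
$$\tfrac34\ln\big(1/\mathbb P(E)\big)\le2CM\Delta'+\ln2.$$
Since $E\subseteq\mathrm{Fail}$ and $M\Delta'\le M\Delta+C_2$, the proof is complete. ∎

**Remark 1** (***The threshold for bounded regret***). Take two arms and $\Delta\le1$. By Theorem 1, the average regret per agent is bounded once $M\Delta\ge c^{-1}\ln(T\Delta)$. No policy, even a centralized one, improves this threshold by more than constants.

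To see this, let $R$ and $R'$ be a policy's regrets when $m_1=m_2+\Delta$ and when $m_1=m_2-\Delta$. The relative entropy of the second law of play from the first is $2\Delta R'$. The Bretagnolle–Huber inequality [17], $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P'\|\mathbb P)}$, applied to $E=\{n_1(T)\le MT/2\}$, gives
$$R+R'\ge\tfrac14MT\Delta\,e^{-2\Delta R'}.$$
If both regrets are at most $aM$, then $M\Delta\ge(2a)^{-1}\ln(T\Delta/(8a))$. □

### B. Reliability on Every Network of Bounded Degree

**Theorem 2** (***Greedy running consensus against a known incumbent***). *In the known-incumbent model, let $0<\Delta\le1/e$.*

1. *Under (B), there is a constant $C$ depending only on $p$ such that*
$$\mathbb P(\mathrm{Fail})\le3\exp\Big(-M\Delta\,e^{-C(\ln(1/\Delta))^{2/3}}\Big).$$
2. *For every $P$, $\ \mathbb P(\mathrm{Fail})\ge\exp\big(-8M\Delta\sqrt{\ln(1/\Delta)}\big)$.*
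3. *For $P=J$, $\ \mathbb P(\mathrm{Fail})\ge\Phi(-\Delta\sqrt M)$.*

*Proof.* Statement 1 is trivial if $M<1/\Delta$. Otherwise, take $\varepsilon\le1/2$ from Proposition 3 and split Fail into three events.

* If $n>M/\Delta$, then $S\le0$ gives $W_1(n)\le-\Delta n$. By (1), this has probability at most $e^{-M\Delta/2}$.
* The sequence $\exp(-2\Delta(\Delta j+W_1(j)))$ is a martingale in $j$. So $S\le-\varepsilon M$ has probability at most $e^{-2\varepsilon M\Delta}$.
* By Proposition 3, the remaining event has probability at most $e^{-\varepsilon M}$.

The sum is at most $3e^{-\varepsilon M\Delta}$, and $b^2\le4(\ln(1/\Delta))^{2/3}$.

For statement 2, let $\mathbb E'$ denote expectation when $m_1=-\Delta$. Put
$$h=\Delta+\sqrt{2\ln(1/\Delta)}\le2\sqrt{\ln(1/\Delta)},\qquad\Psi(t)=\sum_k(x_k(t)+h)^-.$$
By convexity, averaging does not increase $\Psi$. An agent selects arm 1 only when $x_k\ge0$, so a reward $r$ increases $\Psi$ by at most $(r+h)^-$. Moreover,
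$$\mathbb E'[(r+h)^-]\le e^{-(h-\Delta)^2/2}/\sqrt{2\pi}\le\Delta/2.$$
Therefore
$$\Delta\,\mathbb E'n_1(t)=-\mathbb E'\sum_kx_k(t)\le Mh+\mathbb E'\Psi(t)\le Mh+\tfrac12\Delta\,\mathbb E'n_1(t).$$
It follows that $\mathbb E'n\le2Mh/\Delta$. Sampling thus stops almost surely under this law, and Wald's identity gives $\mathbb E'S\ge-2Mh$. The likelihood ratio at stopping is $e^{2\Delta S}$. By Jensen's inequality,
$$\mathbb P(\mathrm{Fail})=\mathbb E'e^{2\Delta S}\ge e^{-4M\Delta h}.$$

Statement 3 is the probability that the pooled rewards of round 1 are nonpositive. ∎

**Remark 2** (***Critical group size***). Fix $p$ and $a>0$, and let $\Delta\to0$. Every network satisfying (B) succeeds with probability tending to one if $M\ge\Delta^{-1-a}$. Every network fails with probability tending to one if $M\le\Delta^{-1+a}$. Under (B), the critical power of $\Delta$ is therefore independent of diameter, spectral gap and centrality. Exact pooling needs $M\gg\Delta^{-2}$. □

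## V. Illustrations

**Example 1** (***The complete graph***). Fix $p\in(0,1)$ and let $P=pI+(1-p)J$, so that $\lambda=p$. Each round removes a fraction $1-p$ of all disagreement. Take a fixed number of unknown arms and $\Delta=M^{-3/4}$. Theorem 1 gives a failure probability of at most $Ce^{-cM^{1/4}}$. At $p=0$, Proposition 1 keeps this probability bounded away from zero. The gain thus appears without removing any communication link.

**Example 2** (***Slowly mixing graphs***). Use the matrix of [1] with fixed $\kappa\in(0,1)$. Theorem 2 applies with the same constant to all connected graphs of a given maximum degree, including paths, grids and trees.

Theorem 1 can be applied to any connected graph if the agents make several exchanges per round. Choose $K$ with $\lambda^K\le1/2$ and use $(I+P^K)/2$. This matrix has self-weights at least $1/2$ and lies within $3/4$ of $J$ in norm.

## VI. Final Remarks

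Under the assumptions of Theorems 1 and 2, running consensus lets a greedy group resolve gaps of order about $1/M$, where exact pooling resolves only $1/\sqrt M$. Agents stay sensitive to their latest rewards, and the resulting disagreement keeps the best arm in use while evidence accumulates.

The results have limits. The proofs use Gaussian rewards. The constants in Theorem 1 deteriorate very quickly with $N$, $1/p$ and $1/(1-\lambda)$. For a fixed group the failure probability is positive, so the regret is eventually linear in $T$.

We have not determined the exponent for several unknown arms on slowly mixing graphs with one exchange per round. Local errors are larger there, and it would be interesting to know whether the centrality indices of [1] govern the answer. It also remains open whether the subpolynomial loss in Theorem 2 can be removed.
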